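# ALMOST GLOBAL CONVERGENCE OF PRINCIPAL SINGULAR SUBSPACE NETWORKS ON THE UNIT BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal singular subspace network with $p$ neurons adapts two weight matrices $L,R$ to a cross-correlation matrix $C$ with singular values $s_1\ge s_2\ge\dots$. We study its averaged equations for any $C$ of rank at least $p$. Almost every trajectory starting with spectral norms $\|L\|,\|R\|\le1$ approaches the set of orthonormal bases of principal singular subspaces, and it has a single limit if $s_p>s_{p+1}$. The same holds for almost every orthonormal start. The radius 1 is best possible, since every larger ball contains an open set of weights that blow up in finite time. We give an exponential rate for almost all these trajectories when the conserved skew part of $L^TCR$ is below an explicit threshold, and also when $p=2$ and $s_2>s_3$. In the latter case the rate can scale as the square root of the gap. Finally, for $p=3$ and a particular $5\times5$ matrix, we construct an orthonormal trajectory whose left subspace has no limit.

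## 1. INTRODUCTION

Consider two centered random signals $x\in\mathbb R^n$ and $y\in\mathbb R^m$, $m\ge n$, and put $C=E[yx^T]$. Write $s_1\ge\dots\ge s_n$ for the singular values of $C$ and $u_i,v_i$ for its left and right singular vectors, and set $s_j=0$ for $j>n$. **Throughout, we assume $s_p>0$.** The averaged equations of the cross-coupled Hebbian network with weights $L\in\mathbb R^{m\times p}$ and $R\in\mathbb R^{n\times p}$ are

$$\dot L=CR-LZ,\qquad \dot R=C^TL-RZ^T,\qquad Z=L^TCR. \tag{1}$$

The columns of $L$ and $R$ are meant to learn the principal singular subspaces, those belonging to $s_1,\dots,s_p$.

The case $p=1$ is due to Diamantaras and Kung [2]. Chen et al. [3] give a diffusion analysis of it and list higher rank as an open direction. Elfadel [1] treated general $p$ for weights with orthonormal columns. He showed that $\operatorname{tr}Z$ increases and that stable equilibria must be principal, and he left global asymptotic stability unresolved.

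When $Z$ is symmetric, the stacked matrix $\frac1{\sqrt2}\binom LR$ follows Oja's flow for $\left[\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right]$. Oja's flow has a global theory based on a Riccati equation, due to Yan, Helmke and Moore [4] and extended to general square matrices by Tsuzuki and Ohki [5]. This reduction also applies to a singular subspace algorithm of Weingessel and Hornik [6]; see [5, Example 10]. For (1) with $p\ge2$, however, $Z$ is symmetric only on a Lebesgue null set of weights. Gradient flows for the same task are studied in [7, 8].

We determine the largest spectral-norm ball about the origin on which (1) almost always learns principal subspaces (Theorems 1 and 3). Neither orthonormality of the initial weights nor symmetry of $Z$ is assumed. The skew part of $Z$ turns out to matter: it can accelerate convergence (Proposition 5) or prevent it (Theorems 3 and 4).

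## 2. SINGULAR SUBSPACE DYNAMICS

### 2.1. Invariant Sets

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\sigma_i(X)$ for the $i$-th largest singular value of $X$. Define

$$\mathcal B=\{(L,R):\|L\|\le1,\ \|R\|\le1\},\qquad \mathcal S=\{(L,R):L^TL=R^TR=I\}.$$

The set $\mathcal P$ of *principal equilibria* consists of the equilibria in $\mathcal S$ at which $Z$ has singular values $s_1,\dots,s_p$. "Almost every" refers to Riemannian volume on $\mathcal S$, and to Lebesgue measure on $\mathcal B$ and on the whole weight space. If $m=n=p$, then $\mathcal S=\mathcal P$, and we disregard this trivial case when working on $\mathcal S$.

Split $Z=S+A$ into its symmetric and skew parts, and put $D=I-L^TL$. As in [1],

$$\dot Z=R^TC^TCR+L^TCC^TL-Z^TZ-ZZ^T, \tag{2}$$

$$\dot D=-Z^TD-DZ, \tag{3}$$

and $I-R^TR$ satisfies (3) with $Z$ and $Z^T$ exchanged. Hence $\mathcal S$ is invariant and $A$ is constant along trajectories. We put $a=\|A\|$.

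The classical dilation of a contraction to an isometry reduces $\mathcal B$ to a larger copy of $\mathcal S$. Let $\hat C=\operatorname{diag}(C,0_{p\times p})$, with associated sets $\hat{\mathcal S}$ and $\hat{\mathcal P}$.

**Proposition 1** *Every trajectory starting in $\mathcal B$ consists of the upper blocks of a trajectory for $\hat C$ in $\hat{\mathcal S}$. In particular, it exists for all time and stays in $\mathcal B$. Any subset of $\hat{\mathcal S}$ of full measure contains a lift of almost every point of $\mathcal B$. The points of $\hat{\mathcal P}$ are those of $\mathcal P$ with zero rows appended.*

*Proof:* For $O_1,O_2\in O(p)$, lift the initial weights to

$$\hat L=\begin{bmatrix}L\\O_1(I-L^TL)^{1/2}\end{bmatrix},\qquad \hat R=\begin{bmatrix}R\\O_2(I-R^TR)^{1/2}\end{bmatrix}.$$

The matrix $\hat L^T\hat C\hat R$ involves only the upper blocks, so these blocks solve (1). The displayed formulas define a diffeomorphism from $\operatorname{int}\mathcal B\times O(p)^2$ onto an open subset of $\hat{\mathcal S}$. Since $\partial\mathcal B$ is null, Fubini's theorem gives the statement on measure. Finally, the lower blocks $F,G$ of an equilibrium satisfy $FZ=GZ^T=0$, and $Z$ is invertible on $\hat{\mathcal P}$. ∎

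### 2.2. Moving Frames

A trajectory in $\mathcal S$ need not converge (Theorem 4). We therefore follow the matrix $C$ as seen from frames attached to the weights. Complete $(L(0),R(0))\in\mathcal S$ to orthogonal matrices $U(0),V(0)$, and solve

$$\dot U=U\Omega(\xi),\qquad \dot V=V\Omega(\eta), \tag{4}$$

where

$$\Omega(\xi)=\begin{bmatrix}0&-\xi^T\\ \xi&0\end{bmatrix},\qquad T=U^TCV=\begin{bmatrix}Z&\eta^T\\ \xi&N\end{bmatrix}.$$

The matrices $U,V$ stay orthogonal, and their first $p$ columns solve (1). With $w=(\xi,\eta)$, we have $|(\dot L,\dot R)|=|w|$. The equation $\dot T=T\Omega(\eta)-\Omega(\xi)T$ reads

$$\dot Z=\xi^T\xi+\eta^T\eta,\qquad \dot N=-2\xi\eta^T,\qquad \dot w=\mathcal Mw, \tag{5}$$

where

$$\mathcal M(\xi,\eta)=(N\eta-\xi Z,\ N^T\xi-\eta Z^T).$$

This is a self-equivalent flow, in the sense of [8], on the compact manifold $\mathcal O=\{U^TCV:U\in O(m),V\in O(n)\}$. The next argument is modeled on Moser's for the Toda lattice [9].

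**Proposition 2** *Every solution of (5) in $\mathcal O$ converges to a matrix $T_\infty=\operatorname{diag}(Z_\infty,N_\infty)$, and $\int_0^\infty|w|^2dt<\infty$.*

*Proof:* The function $\operatorname{tr}Z$ is bounded and has derivative $|w|^2$. So $|w|^2$ is integrable, and by (5) so are $\dot Z$ and $\dot N$. Since $\dot w$ is bounded, $w\to0$. ∎

### 2.3. Equilibrium Points

Call a linear map *unstable* if it has an eigenvalue with positive real part. Let $\mathcal M_\infty$ be the value of $\mathcal M$ at $T_\infty$.

An SVD of $N$ splits $\mathcal M$ into blocks

$$M_s=\begin{bmatrix}-Z^T&sI\\ sI&-Z\end{bmatrix},$$

one for each of the $n-p$ singular values $s$ of $N$, together with $m-n$ blocks $-Z^T$. The latter have the same eigenvalues as $M_0$, and we count them under $s=0$. The characteristic polynomial of $M_s$ is

$$\chi_s(\lambda)=\det\big((Z+\lambda)(Z^T+\lambda)-s^2\big)=\det\big(\lambda^2+2\lambda S+ZZ^T-s^2\big). \tag{6}$$

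The singular values of $Z_\infty$ and $N_\infty$ together are those of $C$. Hence the spectrum of $\mathcal M_\infty$ does not depend on how the frames were completed.

**Proposition 3** *For almost every initial condition in $\mathcal S$, the map $\mathcal M_\infty$ is not unstable.*

*Proof:* At $T=\operatorname{diag}(Z,N)$, the tangent vectors to $\mathcal O$ are $T\Omega_2-\Omega_1T$ with $\Omega_1,\Omega_2$ skew. Block diagonal $\Omega_i$ give block diagonal vectors. The choice $\Omega_1=\Omega(X)$, $\Omega_2=\Omega(Y)$ gives the off-diagonal vector $w=\mathcal M(X,Y)$. Thus

$$\operatorname{Tan}_T\mathcal O=(\text{block diagonal tangent vectors})\oplus\operatorname{range}\mathcal M. \tag{7}$$

The linearization of (5) is zero on the first summand and equals $\mathcal M$ on the second. It therefore has every nonzero eigenvalue of $\mathcal M$.

For a smooth flow on a manifold, the points converging to an equilibrium with unstable linearization form a null set. We recall the standard argument (cf. [10]). By the center-stable manifold theorem [11, Theorem III.7], each such equilibrium has a neighborhood in which the forward orbits that never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria, and the preimages of the submanifolds at integer times are null.

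Apply this on $\mathcal O$. The map $(U,V)\mapsto U^TCV$ is a submersion, so the exceptional pairs $(U,V)$ have Haar measure zero. Haar measure projects to a multiple of the volume on $\mathcal S$. ∎

**Proposition 4** *Let $Z=S+A$ be any real $p\times p$ matrix, and let $z=\sigma_p(Z)$, $a=\|A\|$ and $s\ge0$.*

*(i) If $s>z$, then $M_s$ is unstable.*

*(ii) Let $a<z$. Every eigenvalue of $S$ has modulus at least $\sqrt{z^2-a^2}$. If one is negative, then $M_0$ is unstable. If in addition $2a^2<z^2$, then every $M_s$ is unstable.*

*(iii) Let $S\succeq\mu I$ with $\mu>0$, and let $s\le z$. The eigenvalue $0$ of $M_s$, if present, is semisimple. Every other eigenvalue satisfies $\operatorname{Re}\lambda\le-\mu$, or is real and satisfies $\lambda\le s-\sigma_i(Z)<0$ for some $i$.*

*Proof:* By (6), a real $\lambda$ is an eigenvalue exactly when $s$ is a singular value of $Z+\lambda$.

(i) The continuous function $\sigma_p(Z+\lambda)$ equals $z$ at $0$ and tends to infinity. It thus takes the value $s$ at some $\lambda>0$.

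(ii) Let $Sx=\nu x$ with $x$ a real unit vector. Since $x\perp Ax$, we have $z^2\le|Zx|^2\le\nu^2+a^2$. Suppose now that $\nu<0$. Expanding gives

$$Z^TS+SZ=Z^TZ-A^TA+S^2\succ0.$$

So $-y^TSy$ grows exponentially along the solution of $\dot y=-Zy$, $y(0)=x$, and $M_0$ is unstable.

Assume also $2a^2<z^2$. If $s\ge a$, then $\sigma_p(Z-\nu)\le|Ax|\le s$, and the argument of (i) gives an eigenvalue $\lambda\ge-\nu>0$.

If $0\le s\le a$, then $M_s$ has no eigenvalue $i\omega$ with $\omega$ real. Indeed, the skew part of $M_s$ has norm $a$, so $|\omega|\le a$. A unit null vector $y$ of the last matrix in (6) would then give $z^2\le|Z^Ty|^2=\omega^2+s^2\le2a^2$. By continuity of the spectrum, the instability at $s=0$ persists on $[0,a]$.

(iii) If $\lambda$ is not real and $y$ is a unit null vector in (6), then $\lambda^2+2(y^*Sy)\lambda+|Z^Ty|^2-s^2=0$. Hence $\operatorname{Re}\lambda=-y^*Sy\le-\mu$. For real $\lambda$, write $s=\sigma_i(Z+\lambda)$ and use

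$$(Z+\lambda)(Z+\lambda)^T-ZZ^T=\lambda(\lambda+2S).$$

For $\lambda>0$ this is positive definite, which contradicts $s\le z$. For $-\mu<\lambda<0$ it is negative definite, so $0<\sigma_i(Z)-s\le|\lambda|$.

Let $K=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. The matrix $KM_s$ is symmetric. Hence any $g=(x,y)$ lying in both the kernel and the range of $M_s$ satisfies $0=g^TKg=2x^Ty$. From $Z^Tx=sy$ we get $x^TSx=0$, so $x=0$. Then $Zy=0$, so $y=0$. ∎

## 3. CONVERGENCE TO PRINCIPAL SUBSPACES

### 3.1. Almost Global Convergence

**Theorem 1** *Let $s_p>0$.*

*(i) Every trajectory in $\mathcal B$ approaches the set of equilibria, and $Z(t)$ converges.*

*(ii) For almost every initial condition in $\mathcal B$, and for almost every one in $\mathcal S$, the distance from $(L(t),R(t))$ to $\mathcal P$ tends to zero. If $s_p>s_{p+1}$, each of these trajectories converges to a single point of $\mathcal P$.*

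*(iii) In the whole weight space, the initial conditions whose trajectories converge to a point outside $\mathcal P$ form a null set.*

*Proof:* By Proposition 1, it suffices to prove (i) and (ii) on $\mathcal S$, for arbitrary $C$. Part (i) then follows from Proposition 2 and compactness.

(ii) Propositions 3 and 4(i) give $\|N_\infty\|\le\sigma_p(Z_\infty)$ almost everywhere. So $Z_\infty$ has singular values $s_1,\dots,s_p$, and every limit point lies in $\mathcal P$.

Let $s_p>s_{p+1}$. Choose fixed orthonormal coordinates in which $C=\operatorname{diag}(C_1,C_2)$, with $C_1$ of size $p\times p$ and $\|C_2\|=s_{p+1}$. Split $L$ and $R$ accordingly. From $\dot L_2=C_2R_2-L_2Z$ and $\dot R_2=C_2^TL_2-R_2Z^T$ we obtain

$$|w|\ge(\sigma_p(Z)-s_{p+1})\,|(L_2,R_2)|.$$

Hence $L_2=O(|w|)\to0$ and $L_1^TL_1\to I$. Since $L^T\dot L=0$ on $\mathcal S$, we have $L_1^T\dot L_1=-L_2^T\dot L_2=O(|w|^2)$. So $\dot L_1$ is integrable and $L$ converges. The same argument applies to $R$.

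(iii) By the null set argument in Proposition 3, it suffices to show that every equilibrium outside $\mathcal P$ has an unstable linearization. At any equilibrium,

$$CR=LZ,\quad C^TL=RZ^T,\quad Z=L^TLZ,\quad Z^T=R^TRZ^T. \tag{8}$$

Thus $C$ is the orthogonal sum of a map $\operatorname{range}R\to\operatorname{range}L$ and a map $N$ between the orthogonal complements.

Suppose $s=\|N\|>\sigma_p(Z)$, and let $u,v$ be corresponding singular vectors of $N$. The perturbations $(ux^T,vy^T)$ leave $Z$ unchanged to first order, and the linearization of (1) acts on $(x,y)$ by $M_s$. It is unstable by Proposition 4(i).

Suppose instead $\|N\|\le\sigma_p(Z)$. If $Z$ were singular, then $N=0$ and $\operatorname{rank}C=\operatorname{rank}LZ<p$. So $Z$ is invertible, and (8) places the point in $\mathcal S$. The inequality $\|N\|\le\sigma_p(Z)$ then places it in $\mathcal P$. ∎

### 3.2. Exponential Rates

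Say that a trajectory *converges with exponent $\rho$* if its distance to a limit is $O(e^{-\kappa t})$ for every $\kappa<\rho$. Define

$$\delta=\min\{s_i-s_j:\ i\le p<j,\ s_i>s_j\}>0.$$

This equals $s_p-s_{p+1}$ when that gap is positive.

**Theorem 2** *Let $s_p>0$. For almost every initial condition in $\mathcal B$ with $a<s_p$, and for almost every one in $\mathcal S$ with $a<s_p/\sqrt2$, the trajectory converges to a point of $\mathcal P$ with exponent*

$$\rho=\min\Big\{\delta,\ \sqrt{s_p^2-a^2}\Big\}.$$

*Proof:* In the first case, lift to $\hat{\mathcal S}$. By Proposition 3 and Theorem 1, we may assume in both cases that $\mathcal M_\infty$ is not unstable and that $\sigma_i(Z_\infty)=s_i$ for $i\le p$. In the lifted case, $M_0$ is a block of $\mathcal M_\infty$. Proposition 4(ii) therefore gives $S_\infty\succeq\sqrt{s_p^2-a^2}\,I$ in both cases. By Proposition 4(iii), the kernel and range of $\mathcal M_\infty$ are complementary, and its nonzero eigenvalues have real part at most $-\rho$.

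It remains to control the component of $w$ in the kernel. The matrix $\bar T=\operatorname{diag}(I,-I)\,T\operatorname{diag}(I,-I)$ is obtained from $T$ by changing the sign of $w$. Both $T$ and $\bar T$ lie in the embedded manifold $\mathcal O$ and tend to $T_\infty$. The distance from $T-\bar T$ to $\operatorname{Tan}_{T_\infty}\mathcal O$ is thus $o(|T-\bar T|)$. By (7), this means $w-\Pi w=o(|w|)$, where $\Pi$ projects onto the range of $\mathcal M_\infty$ along its kernel. Hence

$$\frac{d}{dt}\Pi w=\mathcal M_\infty\Pi w+o(|\Pi w|).$$

A quadratic Lyapunov function for $\mathcal M_\infty+\kappa$ on that range gives $|w|=O(e^{-\kappa t})$ for each $\kappa<\rho$. Integrating the speed $|w|$ completes the proof. ∎

The hypothesis $a<s_p$ holds whenever $\|L(0)\|\,\|R(0)\|<s_p/s_1$. Almost all small initial weights therefore converge exponentially, even when $s_p=s_{p+1}$.

### 3.3. Two-Neuron Networks

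For $p=2$ and a positive gap, no restriction on $a$ is needed. Put

$$b=\tfrac12(s_1+s_2),\qquad a_*=\tfrac12(s_1-s_2)+s_3.$$

**Proposition 5** *Let $p=2$ and $s_2>s_3$. For almost every initial condition in $\mathcal B$, and for almost every one in $\mathcal S$, the trajectory converges to a point of $\mathcal P$ with exponent*

$$\rho(a)=\sqrt{b^2-a^2}-\sqrt{\max\{a_*^2-a^2,0\}}>0.$$

*For the nonstationary ones in $\mathcal S$ with $a\ge a_*$, this exponent is exact.*

*Proof:* As before, work on $\mathcal S$ or $\hat{\mathcal S}$, and assume that $\mathcal M_\infty$ is not unstable and that $Z_\infty$ has singular values $s_1,s_2$. Write $\tau=\operatorname{tr}Z_\infty$ and $\det Z_\infty=s_1\tilde s_2$, where $\tilde s_2=\pm s_2$. Expanding $\chi_s=\det(Z_\infty+\lambda)^2-s^2|Z_\infty+\lambda|^2+s^4$ for real $\lambda$ gives

$$\chi_s(\lambda)=\big[\lambda^2+\tau\lambda+(s_1+s)(\tilde s_2-s)\big]\big[\lambda^2+\tau\lambda+(s_1-s)(\tilde s_2+s)\big].$$

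If $\tilde s_2<0$ or $\tau<0$, the first factor has a root with positive real part. Hence $\tilde s_2=s_2$, $\tau\ge0$, and

$$\tau^2+4a^2=|Z_\infty|^2+2\det Z_\infty=4b^2.$$

The set $a=b$ is null. Indeed, multiplying $R(0)$ on the right by a rotation preserves the measure and turns $Z_{12}-Z_{21}$ into a sinusoid in the angle. This sinusoid equals $\pm2b$ for only finitely many rotations. So we may assume $\tau=2\sqrt{b^2-a^2}>0$.

For $0\le s\le s_3$, the constant terms of both factors are at least $(s_1+s_3)(s_2-s_3)=b^2-a_*^2$. All roots therefore have real part at most $-\rho(a)$, with equality for all of them if $a\ge a_*$. Since $\dot w=(\mathcal M_\infty+o(1))w$, we get convergence with exponent $\rho(a)$. In the case of equality we also get $t^{-1}\log|w|\to-\rho(a)$, unless $w\equiv0$. On $\mathcal S$ the speed $|w|$ is at most a constant times the distance to the limit, which proves exactness. ∎

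At $a=0$ we recover the rate $s_2-s_3$ of Oja's flow. The exponent increases with $a$ up to

$$\rho(a_*)=\sqrt{(s_1+s_3)(s_2-s_3)},$$

and then decreases to zero. The square root comes from critical damping, as in Polyak's heavy ball method [12]. Here the damping is selected by the initial weights, and every $a\in[0,b]$ occurs on $\mathcal S$. Taking $s_1=s_2$ shows that the term $\sqrt{s_p^2-a^2}$ in Theorem 2 cannot be improved in general.

## 4. NONCONVERGENT TRAJECTORIES

### 4.1. Weights Outside the Unit Ball

Individual solutions of Oja's flow are known to diverge for indefinite matrices [5, Example 2]. For (1), divergence occurs on open sets arbitrarily close to $\mathcal S$.

**Theorem 3** *Let $s_p>0$ and $\varrho>1$.*

*(i) The ball $\varrho\mathcal B$ contains a nonempty open set of initial conditions whose solutions blow up in finite time.*

*(ii) If $p\ge2$, then $\varrho\mathcal B$ contains nonconstant periodic trajectories.*

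*(iii) If $p\ge2$, then for almost every $(L_0,R_0)$ and all sufficiently large $c$, the trajectory from $(cL_0,cR_0)$ does not converge.*

*Proof:* (i) Let $\beta(t)$ be the largest eigenvalue of $-S(t)$. Consider the open set

$$\|L(0)\|<\varrho,\qquad\|R(0)\|<\varrho,\qquad\beta(0)>s_1\sqrt{2\varrho^2-1}.$$

Since $\varrho^4>2\varrho^2-1$, it contains $L=c[u_1,\dots,u_p]$, $R=-c[v_1,\dots,v_p]$ for $c$ slightly less than $\varrho$.

Put $h=1+(\varrho^2-1)\exp(2\int_0^t\beta)$. By (3), $D=\Phi^TD(0)\Phi$, where $\dot\Phi=-\Phi Z$ and $\Phi(0)=I$. Since $\|\Phi\|\le\exp\int_0^t\beta$, we have $\|L\|^2\le h$, and likewise $\|R\|^2\le h$. The function $\beta$ is locally Lipschitz. Testing (2) on a corresponding unit eigenvector gives, for almost every $t$,

$$\dot\beta\ge2\beta^2-2s_1^2h.$$

Let $k=\beta^2-s_1^2(2h-1)$. As $\dot h=2\beta(h-1)$, we get $\dot k\ge4\beta k$ while $\beta>0$. Since $k(0)>0$, the inequalities $k>0$ and $\beta>s_1$ persist. They imply $\dot\beta\ge\beta^2-s_1^2$, which forces blow-up in finite time.

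(ii) Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\omega>0$. For $i=1,2$, put

$$\kappa_i=\frac{\omega}{\sqrt{\omega^2+s_i^2}},\qquad l_i=(1+\kappa_i)^{-1/2},\qquad r_i=(1-\kappa_i)^{-1/2}.$$

Then $(1-l_i^2)s_ir_i=\omega l_i$ and $(1-r_i^2)s_il_i=-\omega r_i$. Hence

$$L=[l_1u_1,\ l_2u_2]\,e^{\omega tJ},\qquad R=[r_1v_1,\ r_2v_2]\,Je^{\omega tJ}$$

solves (1) for $p=2$. For larger $p$, append the constant columns $u_j$ and $v_j$, $3\le j\le p$. The norms tend to 1 as $\omega\to0$.

(iii) At an equilibrium, (8) gives $|Zy|=|LZy|=|CRy|\le s_1|Ry|=s_1|y|$ for $y\in\operatorname{range}Z^T$. So $a\le\|Z\|\le s_1$ there. But $a$ is conserved, is nonzero for almost every $(L_0,R_0)$, and scales as $c^2$. ∎

### 4.2. Orthonormal Weights

For positive definite matrices, every solution of Oja's flow converges [4]. The analogous statement for (1) fails even on $\mathcal S$, although $\operatorname{tr}Z$ is monotone there.

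**Theorem 4** *If $s_1>\dots>s_n>0$, every trajectory in $\mathcal S$ converges. For $p=3$ and $C=\operatorname{diag}(5,4,4,3,3)$, there is a trajectory in $\mathcal S$ along which $LL^T$ has no limit.*

*Proof:* In the first case, a limit point satisfies $C^TCR=RZ_\infty^TZ_\infty$ by (8). Thus $R$ maps a fixed orthonormal eigenbasis of $Z_\infty^TZ_\infty$ to unit eigenvectors of $C^TC$, which leaves finitely many choices. Since $C$ is injective, $Z_\infty$ is invertible and $L=CRZ_\infty^{-1}$. The limit set is finite and connected, so it is one point.

For the second statement we construct a solution of (5) with $w$ of order $1/t$. The passage from a homogeneous truncation to a power-law solution follows the method of [13].

*The limiting matrix.* Let $(d_1,d_2,d_3)=(4,3,5)$, and take the orthonormal vectors

$$r_1=(0,1,0)^T,\qquad r_2=\tfrac15(-3,0,4)^T,\qquad r_3=\tfrac15(-4,0,-3)^T.$$

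Let $e_i$ and $f_i$ be the standard bases of $\mathbb R^3$ and $\mathbb R^2$. Put $Z_*=\sum d_ie_ir_i^T$ and $T_*=\operatorname{diag}(Z_*,4,3)\in\mathcal O$. At $T_*$,

$$ZZ^T=\operatorname{diag}(16,9,25),\qquad 2S=\begin{bmatrix}0&11/5&-4\\11/5&0&12/5\\-4&12/5&-6\end{bmatrix}.$$

Here $\mathcal M=M_4\oplus M_3$, and (6) gives

$$\chi_4=\lambda^2\big(\lambda^4-6\lambda^3-\tfrac{123}5\lambda^2+\tfrac{144}5\lambda+\tfrac{136}{25}\big),$$

$$\chi_3=\lambda^2\big(\lambda^4-6\lambda^3-\tfrac{18}5\lambda^2-\tfrac{276}5\lambda-\tfrac{144}{25}\big).$$

Separating even and odd parts shows that neither quartic has a root on the imaginary axis. For $i=1,2$, the kernel of the block $M_{d_i}$ is spanned by $w_i=(f_ie_i^T,f_ir_i^T)$. The eigenvalue $0$ is double, so $w_i$ also lies in the range.

The equilibria near $T_*$ form a manifold $\mathcal E$, on which $Z$ has singular values $4,3,5$ and $N$ has singular values $4,3$. By (7), the center subspace at $T_*$ is $\operatorname{Tan}_{T_*}\mathcal E\oplus\operatorname{span}(w_1,w_2)$.

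*The small eigenvalues.* On $\mathcal E$, let $\ell_i$ be the unit left singular vector of $Z$ near $e_i$. Second-order perturbation theory shows that the eigenvalue of $ZZ^T+2\lambda S+\lambda^2$ near $d_i^2$ is $d_i^2+2h_i\lambda+n_i\lambda^2+O(\lambda^3)$, where

$$h_i=\ell_i^TS\ell_i,\qquad n_i=1+\sum_{k\ne i}\frac{(2\ell_i^TS\ell_k)^2}{d_i^2-d_k^2}.$$

At $T_*$ we have $h_1=h_2=0$, $n_1=-136/1575$ and $n_2=-9/175$. So for $i=1,2$, the restriction of $M_{d_i}$ to its range has exactly one small eigenvalue. It is simple, depends only on $Z$, and equals $\lambda_i=-2h_i/n_i+O(h_i^2)$.

For $j=1,2$, vary $Z_*$ in the direction $E_j=e_je_j^T+r_jr_j^T$. The variation of $ZZ^T$ is $2Se_je_j^T+2e_je_j^TS$. Its diagonal vanishes, so $E_j$ is tangent to $\mathcal E$. First-order perturbation of $\ell_i$ gives, for $i,j\in\{1,2\}$,

$$dh_i(E_i)=n_i,\qquad dh_i(E_j)=(e_i^Tr_j)^2+\frac{4S_{ij}^2}{d_i^2-d_j^2}\quad(j\ne i).$$

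Thus $dh_1(E_2)=184/175$, $dh_2(E_1)=54/175$, and

$$\big[d\lambda_i(E_j)\big]_{i,j}=\begin{bmatrix}-2&414/17\\12&-2\end{bmatrix}. \tag{9}$$

*The reduced equation.* The flow (5) commutes with the isometry $w\mapsto-w$. By the equivariant center manifold theorem [14, Chapter 2], there is a locally invariant $C^5$ manifold through $T_*$ that is tangent to the center subspace, is preserved by this isometry, and contains the nearby equilibria. As coordinates $x=(\theta,c)$ on it, use the orthogonal projection $\theta+c_1w_1+c_2w_2$ of $T-T_*$ onto the center subspace.

Since $w=c_1w_1+c_2w_2+O(|x|^2)$, equation (5) gives $\dot\theta=q(c)+O(|x|^3)$. Here $q$ is quadratic, with $Z$-component $c_1^2E_1+c_2^2E_2$.

By symmetry, $\dot c=\Gamma(\theta)c+O(|c|^3)$. The matrix $\Gamma(\theta)$ represents $\mathcal M$ on the span of the eigenvectors for $\lambda_1,\lambda_2$ at the equilibrium $(\theta,0)$. These eigenvectors belong to different blocks, so they can be chosen to depend smoothly on $\theta$, with values $w_1,w_2$ at $\theta=0$. Hence $\Gamma(\theta)=\operatorname{diag}(d\lambda_i(\theta))+O(|\theta|^2)$. The reduced equation is therefore

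$$\dot x=F(x)=F_2(x)+O(|x|^3),\qquad F_2(\theta,c)=\big(q(c),\ d\lambda_1(\theta)c_1,\ d\lambda_2(\theta)c_2\big).$$

The matrix (9) maps $(16/175,\,17/350)^T$ to $(1,1)^T$. So, with $c_*=(\sqrt{16/175},\sqrt{17/350})$ and $x_*=(-q(c_*),c_*)$, we have $F_2(x_*)=-x_*$.

*The solution.* In the variables $y=tx$ and $\nu=1/t$, with time $\log t$, the reduced equation becomes

$$y'=y+\nu^{-2}F(\nu y),\qquad\nu'=-\nu.$$

This system extends to a $C^1$ system across $\nu=0$, with equilibrium $(x_*,0)$. The functional $\nu$ is a left eigenvector of its linearization with eigenvalue $-1$, so it does not vanish on the stable subspace. The stable manifold thus contains a point with $\nu>0$. Its orbit gives a solution of (5) with

$$\xi(t)=\xi_*/t+O(t^{-1-\epsilon}),\qquad \xi_*\ne0,\quad\epsilon>0.$$

Lift this solution by (4). The matrix $U(t)e^{-\Omega(\xi_*)\log t}$ has an integrable derivative, so it tends to an orthogonal matrix $U_\infty$. Consequently,

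$$LL^T=U_\infty e^{\Omega(\xi_*)\log t}\operatorname{diag}(I_3,0)\,e^{-\Omega(\xi_*)\log t}U_\infty^T+o(1).$$

Since $\xi_*\neq0$, the main term is a nonconstant trigonometric sum in $\log t$, and it has no limit. ∎

## 5. CONCLUSION

For every $C$ of rank at least $p$, the averaged network learns principal singular subspaces from almost all weights in the spectral-norm unit ball, and this fails on every larger ball. The proof rests on a dilation to orthonormal weights and on moving frames in which $C$ always converges. The conserved skew part of $L^TCR$ enters the convergence rate and obstructs convergence from large weights.

Outside the ranges of Theorem 2 and Proposition 5, we have not proved an exponential rate, nor almost everywhere convergence to a single point when $s_p=s_{p+1}$. All results concern the averaged equations (1). The sampled learning rule would require a separate stochastic approximation argument.
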